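\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Hc}[1]{(\mathcal H#1)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\vol}{vol}

\title{Polyak-\L ojasiewicz-Kurdyka Conditions and Convergence of Descent Algorithms for Almost All Difference Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theory for nonconvex descent algorithms assumes a Polyak-\L ojasiewicz-Kurdyka (PLK) condition, which is usually obtained from semialgebraicity or definability. This paper shows that almost all difference programs need no such assumption. For arbitrary convex functions $g$ and $h$, with $h$ finite, and for almost every $(v,z)$, the function $g(x)-h(x+z)-\la v,x\ra$ has PLK exponent $1/2$ at all critical points, and every bounded descent sequence converges linearly. This covers boosted DC algorithms with both components nondifferentiable. It also yields linear convergence of proximal methods for almost every linear perturbation of an arbitrary lower semicontinuous function. Without the shift $z$, almost every difference program still satisfies Kurdyka's inequality, with a possibly nonconcave desingularizing function, and descent sequences have finite length. However, we construct $C^1$ strongly convex components for which, on a set of $v$ of positive measure, the PLK condition fails at the global minimizer and the DC algorithm can converge arbitrarily slowly.
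\end{abstract}

\section{Introduction, Main Definitions, and Discussions}

This paper asks how restrictive the PLK conditions are outside tame geometry. We answer the question for the difference program
\[
(\mathcal P)\qquad \min_{x\in\R^n}\ \phi(x):=g(x)-h(x),
\]
where $g\colon\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.), and convex, while $h\colon\R^n\to\R$ is convex. These are our only standing assumptions. We follow the terminology of Bento, Mordukhovich, Mota, and Nesterov \cite{BMMN}, but we must separate Kurdyka's original inequality \cite{Kur} from the concave version used in the analysis of algorithms. The symbol $\partial$ denotes the limiting subdifferential.

\begin{definition}[\bf Kurdyka and PLK conditions]\label{def:plk}
Let $\phi$ be l.s.c.\ and $\bar x\in\dom\phi$.

{\bf(i)} The {\em Kurdyka condition} holds at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and $\varphi\in C[0,\eta]\cap C^1(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$ such that
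\begin{equation}\label{kl}
\varphi'\big(\phi(x)-\phi(\bar x)\big)\dist\big(0,\partial\phi(x)\big)\ge1
\quad\text{for }x\in U\text{ with }0<\phi(x)-\phi(\bar x)<\eta.
\end{equation}

{\bf(ii)} The {\em basic PLK condition} holds if $\varphi$ can be taken concave. It has {\em exponent} $q\in[0,1)$ if one can take $\varphi(t)=Mt^{1-q}$. The {\em symmetric} and {\em strong} versions use the symmetric and the Clarke subdifferential in \eqref{kl}.
\end{definition}

The generic descent algorithms of \cite{ABS,BMMN} generate sequences in $\dom\phi$ that satisfy, for some $a,b>0$, the first of the following conditions and one of the other two:
\begin{itemize}
\item[$\Hc1$] $\phi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\phi(x^k)$;
\item[$\Hc2$] $\|w^{k+1}\|\le b\|x^{k+1}-x^k\|$ for some $w^{k+1}\in\partial\phi(x^{k+1})$;
\item[$\Hc3$] $\|w^k\|\le b\|x^{k+1}-x^k\|$ for some $w^k\in\partial\phi(x^k)$.
\end{itemize}
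Under a continuity condition $\Hc4$, the basic PLK condition gives convergence of such sequences, and the exponent $1/2$ gives a linear rate. Definable functions satisfy the basic condition \cite{BDLS,Kur}. Smooth functions and convex functions in general do not \cite{AMA,BDLM}.

For the DC algorithm (DCA) and its boosted version (BDCA), the convergence theorems of \cite{AV,BMMN,LHP} require a PLK condition together with a Lipschitzian gradient of one component. Results that allow two nonsmooth components assume PLK for an auxiliary function \cite{BB,LPT} or a special subanalytic structure \cite{LHP2}. It is proved in \cite[Theorem~7]{BMMN} that exponents below $1/2$ are inconsistent with $g\in C^{1,1}$ at local minimizers, and that paper closes by asking for a theory of $(\mathcal P)$ free of differentiability assumptions.

A PLK condition on $\phi$ cannot by itself support such a theory: in Example~\ref{ex} below, DCA diverges although $\phi$ is a convex quadratic form. We therefore measure stationarity through the decomposition. For a proper l.s.c.\ convex function $f$, write
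\[
e_f(x,u):=f(x)+f^*(u)-\la u,x\ra\ge0,
\]
so that $e_f(x,u)=0$ exactly when $u\in\partial f(x)$.

\begin{definition}[\bf criticality gap]
A point $x$ is {\em critical} for $(\mathcal P)$ if $\partial g(x)\cap\partial h(x)\ne\emptyset$. The {\em criticality gap} is
\[
\gamma(x):=\inf_{\xi,u\in\R^n}\big\{e_g(x,\xi)+e_h(x,u)+\|\xi-u\|^2\big\}.
\]
\end{definition}

Since $h$ is locally Lipschitzian, the sum rule \cite{RW} gives $\partial\phi(x)\subset\partial g(x)-\partial h(x)$, whence
\begin{equation}\label{gapslope}
\gamma(x)\le\dist\big(0,\partial\phi(x)\big)^2.
\end{equation}
In the interior of $\dom g$ the same is true of the symmetric and Clarke subdifferentials. Consequently, in the presence of $\Hc1$, each of $\Hc2$ and $\Hc3$ implies the following condition with some $\beta\ge1$:
\begin{itemize}
\item[$\Hc5$] {\em Gap error}: $\ \min\{\gamma(x^k),\gamma(x^{k+1})\}\le\beta\big(\phi(x^k)-\phi(x^{k+1})\big)$.
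\end{itemize}
Unlike $\Hc2$ and $\Hc3$, this condition holds for DCA and BDCA without any differentiability.

We embed $(\mathcal P)$ in the family of its {\em canonical perturbations}
\[
\phi_{v,z}:=g_v-h_z,\qquad g_v:=g-\la v,\cdot\ra,\qquad h_z:=h(\cdot+z),\qquad v,z\in\R^n.
\]
The {\em tilt} $v$ is a linear perturbation of $(\mathcal P)$, and the {\em shift} $z$ is a linear perturbation of the dual function $h^*-g^*$. Our results are as follows.
\begin{itemize}
\item For almost all $(v,z)$, the PLK condition holds with exponent $1/2$ at every critical point, and all bounded sequences satisfying $\Hc1$ and $\Hc5$ converge linearly. If one component is $C^{1,1}$, the tilt alone suffices (Theorems~\ref{th:pl} and \ref{th:lin}).
\item For almost all tilts of an {\em arbitrary l.s.c.\ function}, bounded sequences of proximal-type descent methods converge linearly (Theorem~\ref{th:prox}).
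\item For arbitrary $g,h$ and almost all tilts, with no shift, the Kurdyka condition holds and all bounded sequences satisfying $\Hc1$ and $\Hc5$ have finite length (Theorem~\ref{th:kur}).
\item With no shift, both the basic PLK condition and linear convergence of DCA can fail on a set of tilts of positive measure, even for $C^1$ components (Theorem~\ref{th:fail}).
\end{itemize}
The exceptional null sets depend only on the problem data. They do not depend on the algorithm, its parameters, or its starting point.

Section~\ref{sec:can} treats canonical perturbations, and Section~\ref{sec:spec} applies the results to particular algorithms. Sections~\ref{sec:tilt} and \ref{sec:fail} contain the positive and negative results for tilts alone. Section~\ref{sec:concl} lists some open questions. Throughout, ``almost all'' refers to Lebesgue measure, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $C^{1,1}$ means differentiable on $\R^n$ with a locally Lipschitzian gradient.

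\section{PLK Conditions and Linear Convergence under Canonical Perturbations}\label{sec:can}

We first record two facts about a proper l.s.c.\ convex function $f$. The Minty mapping
\[
M_f(w):=\big({\rm prox}_f(w),\,w-{\rm prox}_f(w)\big)
\]
is a $1$-Lipschitzian bijection from $\R^n$ onto $\gph\partial f$, with inverse $(x,u)\mapsto x+u$; see \cite[Chapter~12]{RW}. Also, direct expansion shows that for $x,x'\in\dom f$ and $u,u'\in\dom f^*$,
\begin{equation}\label{four}
e_f(x,u')+e_f(x',u)=e_f(x,u)+e_f(x',u')+\la u-u',x-x'\ra.
\end{equation}
For $(x',u')=M_f(x+u)$ we have $u-u'=x'-x$, so \eqref{four} gives the Br\o ndsted-Rockafellar estimate
\begin{equation}\label{br}
\dist\big((x,u),\gph\partial f\big)^2\le2e_f(x,u).
\end{equation}

\begin{lemma}[\bf compactness properties of the gap]\label{lem:gap}
{\bf(i)} For each $R>0$, the vectors $u$ such that $e_h(x,u)\le1$ for some $x\in\mathbb B_R$ form a bounded set.

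{\bf(ii)} If $x_k\to\bar x$ and $\gamma(x_k)\to0$, then $\bar x$ is critical and $\phi(x_k)\to\phi(\bar x)$. In particular, the critical set is closed and coincides with the zero set of $\gamma$.
\end{lemma}
\begin{proof}
If $e_h(x,u)\le1$, then $\la u,d\ra\le h(x+d)-h(x)+1$ for all unit vectors $d$. This proves (i), since $h$ is bounded on bounded sets.

For (ii), choose $\xi_k,u_k$ with $e_g(x_k,\xi_k)+e_h(x_k,u_k)+\|\xi_k-u_k\|^2\to0$. By (i), every subsequence has a further subsequence along which $\xi_k$ and $u_k$ tend to a common limit $\bar u$. As $e_g$ and $e_h$ are l.s.c., we get $\bar u\in\partial g(\bar x)\cap\partial h(\bar x)$. Moreover,
\[
g(x_k)\le g(\bar x)+\la\xi_k,x_k-\bar x\ra+e_g(x_k,\xi_k).
\]
Together with the lower semicontinuity of $g$, this yields $g(x_k)\to g(\bar x)$.
\end{proof}

\begin{definition}[\bf regular pairs]
The pair $(g,h)$ is {\em regular} if for every $\bar p\in\gph\partial g\cap\gph\partial h$ there is $C>0$ such that
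\begin{equation}\label{reg}
\|p-\bar p\|\le C\|p-p'\|\quad\text{for all }p\in\gph\partial g\text{ and }p'\in\gph\partial h\text{ near }\bar p.
\end{equation}
\end{definition}

By the triangle inequality, this property is symmetric in the two graphs.

\begin{lemma}[\bf almost all pairs are regular]\label{lem:reg}
The pair $(g_v,h_z)$ is regular for almost all $(v,z)$. If $g$ or $h$ is $C^{1,1}$, then $(g_v,h)$ is regular for almost all $v$.
\end{lemma}
\begin{proof}
Let $\Theta\colon\R^m\to\R^m$ be locally Lipschitzian. By Rademacher's theorem and the area formula \cite[Chapter~3]{EG}, the points where $\Theta$ is nondifferentiable or has a singular derivative are mapped onto a null set. Thus almost every $y$ has the property
\begin{equation}\label{sard}
\liminf_{w\to\bar w}\frac{\|\Theta(w)-y\|}{\|w-\bar w\|}>0\quad\text{for every }\bar w\in\Theta^{-1}(y).
\end{equation}

The points of $\gph\partial g_v$ and $\gph\partial h_z$ have the form $p=M_g(w)-(0,v)$ and $p'=M_h(w')-(z,0)$. With $\Theta(w,w'):=M_g(w)-M_h(w')$, a Lipschitzian mapping of $\R^{2n}$ into itself, we have
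\[
p-p'=\Theta(w,w')-(-z,v).
\]
The Minty mappings are bi-Lipschitzian, so \eqref{sard} for $y=(-z,v)$ implies \eqref{reg}.

If $h\in C^{1,1}$, put instead $\Theta(w):=\xi-\nabla h(x)$, where $(x,\xi)=M_g(w)$. For $p=(x,\xi-v)$ and $p'=(x',\nabla h(x'))$ near $\bar p$, we have $\|\Theta(w)-v\|\le(1+L)\|p-p'\|$, where $L$ is a local Lipschitz constant of $\nabla h$. Hence \eqref{sard} for $y=v$ implies \eqref{reg}. If $g\in C^{1,1}$, argue symmetrically with $\Theta(w'):=\nabla g(x')-u$, where $(x',u)=M_h(w')$.
\end{proof}

\begin{theorem}[\bf PLK exponent $1/2$ for almost all difference programs]\label{th:pl}
Let $(g,h)$ be regular. Then each bounded set contains finitely many critical points, and every critical point $\bar x$ has a neighborhood $U$ and a constant $C>0$ such that
\begin{equation}\label{pl}
\|x-\bar x\|^2+|\phi(x)-\phi(\bar x)|\le C\gamma(x)\quad\text{for all }x\in U\text{ with }\phi(x)\le\phi(\bar x)+1.
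\end{equation}
In particular, the basic PLK condition holds at $\bar x$ with exponent $1/2$, and so do its symmetric and strong versions if $\bar x\in{\rm int}\dom g$.

For arbitrary $g$ and $h$, these conclusions hold for $(g_v,h_z)$ with almost all $(v,z)$. If one component is $C^{1,1}$, they hold for $(g_v,h)$ with almost all $v$.
\end{theorem}
\begin{proof}
Suppose that \eqref{pl} fails for every $U$ and $C$. Then there are $x_k\to\bar x$ with $\phi(x_k)\le\phi(\bar x)+1$ and vectors $\xi_k,u_k$ such that
\[
\Lambda_k:=\|x_k-\bar x\|^2+|\phi(x_k)-\phi(\bar x)|>k\delta_k,\qquad
\delta_k:=e_g(x_k,\xi_k)+e_h(x_k,u_k)+\|\xi_k-u_k\|^2.
\]
Since $\phi$ is l.s.c., the numbers $\Lambda_k$ are bounded, and so $\delta_k\to0$. As in Lemma~\ref{lem:gap}, we may assume that $\xi_k,u_k\to\bar u$ with $\bar p:=(\bar x,\bar u)\in\gph\partial g\cap\gph\partial h$.

By \eqref{br}, there are $p_k\in\gph\partial g$ and $p'_k\in\gph\partial h$ within $\sqrt{2\delta_k}$ of $(x_k,\xi_k)$ and $(x_k,u_k)$, respectively. Both sequences tend to $\bar p$, and $\|p_k-p_k'\|\le4\sqrt{\delta_k}$. Regularity now gives
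\[
\|x_k-\bar x\|+\|\xi_k-\bar u\|+\|u_k-\bar u\|=O(\sqrt{\delta_k}).
\]
It follows from \eqref{four} that
\[
0\le e_g(x_k,\bar u)\le e_g(x_k,\xi_k)+\la\xi_k-\bar u,x_k-\bar x\ra=O(\delta_k),
\]
and likewise $e_h(x_k,\bar u)=O(\delta_k)$. Since $\phi(x_k)-\phi(\bar x)=e_g(x_k,\bar u)-e_h(x_k,\bar u)$, we obtain $\Lambda_k=O(\delta_k)$. This contradiction proves \eqref{pl}.

By Lemma~\ref{lem:gap}(ii), the critical set is closed and $\phi$ is continuous on it. Thus \eqref{pl} shows that each critical point is isolated, which gives the finiteness assertion. Combining \eqref{pl} with \eqref{gapslope} yields \eqref{kl} with $\varphi(t)=2\sqrt{Ct}$. The last assertions follow from Lemma~\ref{lem:reg}.
\end{proof}

\begin{theorem}[\bf linear convergence of generic algorithms]\label{th:lin}
Let $(g,h)$ be regular, and let a bounded sequence $\{x^k\}\subset\dom g$ satisfy $\Hc1$ and $\Hc5$ for all large $k$. Then $\{x^k\}$ converges to a critical point $\bar x$, and there is $\mu\in(0,1)$ such that
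\[
0\le\phi(x^{k+1})-\phi(\bar x)\le\mu\big(\phi(x^k)-\phi(\bar x)\big)\ \text{ for large }k,\qquad\|x^k-\bar x\|=O(\mu^{k/2}).
\]
If $\Hc2$ or $\Hc3$ holds, then also $0\in\partial\phi(\bar x)$.
\end{theorem}
\begin{proof}
The function $\phi$ is bounded below on bounded sets. Hence $\Delta_k:=\phi(x^k)-\phi(x^{k+1})\to0$, and $x^{k+1}-x^k\to0$ by $\Hc1$. Choose $\hat x^k\in\{x^k,x^{k+1}\}$ with $\gamma(\hat x^k)\le\beta\Delta_k$. By Lemma~\ref{lem:gap}(ii), all accumulation points of $\{x^k\}$ are critical, so there are finitely many of them. Since the steps tend to zero, there is only one, say $\bar x$. The same lemma shows that $\psi_k:=\phi(x^k)-\phi(\bar x)$ eventually decreases to zero.

For large $k$, inequality \eqref{pl} gives
\[
\psi_{k+1}\le\phi(\hat x^k)-\phi(\bar x)\le C\beta(\psi_k-\psi_{k+1}).
\]
This is the first estimate, with $\mu:=C\beta/(1+C\beta)$. The second follows by summing $\|x^{j+1}-x^j\|\le\sqrt{\psi_j/a}$ over $j\ge k$. Under $\Hc2$ or $\Hc3$, we have $w^k\to0$ and $\phi(x^k)\to\phi(\bar x)$, whence $0\in\partial\phi(\bar x)$.
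\end{proof}

\begin{remark}[\bf comparison with known results]
{\bf(i)} Nondegeneracy under almost all perturbations is classical for sufficiently smooth programs \cite{SR}. For semialgebraic problems it was established by Drusvyatskiy, Ioffe, and Lewis \cite{DIL}. Outside the smooth and tame settings, Alexandrov's theorem applied to the conjugate gives quadratic growth at minimizers of almost all tilts of a convex function, and \cite{DL} proves generic strict complementarity for lower-$C^2$ functions. Theorem~\ref{th:pl} covers all critical points, including saddle points, of arbitrary difference programs. See \cite{CC} for a recent smoothed complexity analysis under other structural assumptions.

{\bf(ii)} The tools in Lemma~\ref{lem:reg} are classical. The treatment of subdifferential graphs as Lipschitzian manifolds is due to Minty and Rockafellar \cite{Roc}. Bregman-type inequalities related to \eqref{pl} are used as assumptions for linear convergence of DCA in \cite{FFS}.

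{\bf(iii)} The exponent $1/2$ cannot be lowered, as $g=\|\cdot\|^2$ and $h=0$ show. Thus the borderline exponent identified in \cite[Theorem~7]{BMMN} is attained for almost all tilts when $g\in C^{1,1}$.
\end{remark}

\section{Specifications to Particular Algorithms}\label{sec:spec}

\subsection{Boosted DC Algorithms without Differentiability}

Let $g$ be strongly convex with modulus $\sigma>0$, which can be arranged by adding a quadratic to both components. We consider the following scheme of the inexact nonmonotone type introduced in \cite{FMSS,FSS}. Fix $\alpha>0$ and $x^0\in\dom g$, and let $\varepsilon_k,\nu_k\ge0$ be tolerances.
\begin{enumerate}
\item Select $u^k$ with $e_h(x^k,u^k)\le\varepsilon_k$.
\item Find $y^k$ and $\xi^k\in\partial g(y^k)$ with $\|\xi^k-u^k\|\le\frac\sigma8\|d^k\|$, where $d^k:=y^k-x^k$.
\item Put $x^{k+1}:=y^k+\lambda_kd^k$ with any $\lambda_k\ge0$ such that $\phi(x^{k+1})\le\phi(y^k)-\alpha\lambda_k^2\|d^k\|^2+\nu_k$.
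\end{enumerate}
BDCA is the case $\varepsilon_k=\nu_k=0$ and $\xi^k=u^k$. DCA has in addition $\lambda_k=0$.

\begin{theorem}[\bf BDCA with two nondifferentiable components]\label{th:bdca}
For almost all $(v,z)$, the following holds. If the scheme is applied to $(g_v,h_z)$ with $\varepsilon_k+\nu_k\le\frac\sigma8\|d^k\|^2$ for large $k$, then every bounded sequence it generates converges linearly to a critical point, in the sense of Theorem~{\rm\ref{th:lin}}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reg} and Theorem~\ref{th:lin}, it suffices to verify $\Hc1$ and $\Hc5$. We omit the subscripts $v,z$ and put $E_k:=e_g(x^k,\xi^k)\ge\frac\sigma2\|d^k\|^2$. The identity
\[
\phi(x^k)-\phi(y^k)=E_k+e_h(y^k,u^k)-e_h(x^k,u^k)-\la\xi^k-u^k,d^k\ra
\]
and Step~3 give, for large $k$,
\[
\phi(x^k)-\phi(x^{k+1})\ge E_k-\tfrac\sigma4\|d^k\|^2+\alpha\lambda_k^2\|d^k\|^2\ge\tfrac12E_k+\alpha\lambda_k^2\|d^k\|^2.
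\]
Since $\|x^{k+1}-x^k\|^2\le2(1+\lambda_k^2)\|d^k\|^2$, condition $\Hc1$ holds with $a=\frac12\min\{\sigma/4,\alpha\}$. Condition $\Hc5$ follows from
$\gamma(x^k)\le E_k+\varepsilon_k+\|\xi^k-u^k\|^2\le(\frac54+\frac\sigma{32})E_k$.
\end{proof}

The next example shows that the exceptional set cannot be removed by imposing a PLK condition on $\phi$. In particular, \cite[Theorem~6]{BMMN} has no literal counterpart for two nondifferentiable components.

\begin{example}[\bf divergence of DCA for a convex quadratic objective]\label{ex}
On $\R^3$, let $\phi(x):=2^{-11}x_3^2$, which has PLK exponent $1/2$. Put $p(t):=(\cos t,\sin t,e^{-t})$ and $t_0:=0$. Given $t_k$, let $t_{k+1}$ minimize
\[
F_k(t):=\phi(p(t))+\tfrac12\|p(t)-p(t_k)\|^2\quad\text{on }[t_k,t_k+1].
\]
The minimizer is interior, since $F_k'(t_k)<0$ and $F_k(t_k+1)\ge e^{-2t_k}/8>F_k(t_k)$. Define
\[
x^k:=p(t_k),\qquad b^0:=0,\qquad b^{k+1}:=x^k-x^{k+1}-\nabla\phi(x^{k+1}).
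\]
Stationarity gives $b^k\perp p'(t_k)$. From $F_k(t_{k+1})\le F_k(t_k)$ we get $\|x^{k+1}-x^k\|\le2^{-5}e^{-t_k}$, and hence $\|b^k\|\le e^{-t_k}/8$. We claim that
\begin{equation}\label{normal}
\la b^k,p(t)-x^k\ra\le\tfrac14\|p(t)-x^k\|^2\quad\text{for all }t\ge0.
\end{equation}
If $|t-t_k|\le1$, the left side is at most $(t-t_k)^2/8$ by Taylor's formula, while $\|p(t)-x^k\|\ge0.9|t-t_k|$. If $|t-t_k|>1$, then $\|p(t)-x^k\|\ge e^{-t_k}/2\ge4\|b^k\|$. This proves \eqref{normal}. Now let
\[
h(x):=\tfrac12\|x\|^2+\max\Big\{0,\ \sup_k\big[\la b^k,x-x^k\ra-\tfrac14\|x-x^k\|^2\big]\Big\},\qquad g:=\phi+h.
\]
Both functions are finite and strongly convex with modulus $1/2$. By \eqref{normal}, we have $h(x^k)=\frac12\|x^k\|^2$, so $\partial h(x^k)$ contains both $x^k$ and $x^k+b^k$. Therefore
\[
x^k=\nabla\phi(x^{k+1})+x^{k+1}+b^{k+1}\in\partial g(x^{k+1}),
\]
and $\{x^k\}$ is a bounded DCA sequence with $u^k=x^k$. If $t_k\to t<\infty$, then $\nabla\phi(p(t))\perp p'(t)$, which is false. Thus $t_k\to\infty$. Since the steps tend to zero, the iterates accumulate at every point of a circle.
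\end{example}

\subsection{Proximal Methods for Arbitrary Lower Semicontinuous Functions}

Proximal subproblems produce subgradients that come with a quadratic minorant. This allows us to dispense with the difference structure of the objective as well.

\begin{theorem}[\bf linear convergence without structural assumptions]\label{th:prox}
Let $f\colon\R^n\to\R\cup\{\infty\}$ be any proper l.s.c.\ function, and put $f_v:=f-\la v,\cdot\ra$. For almost all $v$, the following holds. Let a bounded sequence $\{x^k\}\subset\dom f$ satisfy $\Hc1$ and $\Hc2$ for $f_v$. Suppose that for some $m>0$ and all $k\ge1$,
\begin{equation}\label{minor}
f_v(x)\ge f_v(x^k)+\la w^k,x-x^k\ra-\tfrac m2\|x-x^k\|^2\quad\text{whenever }\|x-x^k\|\le1/m.
\end{equation}
Then $\{x^k\}$ converges to a point $\bar x$ with $0\in\partial f_v(\bar x)$, and the linear estimates of Theorem~{\rm\ref{th:lin}} hold for $f_v$.
\end{theorem}
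\begin{proof}
For $R,m\in\mathbb N$ with $\mathbb B_R\cap\dom f\ne\emptyset$, let $h^m:=\frac m2\|\cdot\|^2$. Let $g^{R,m}$ be the closed convex hull of the function equal to $f+h^m$ on $\mathbb B_R$ and to $\infty$ elsewhere. It is proper, because $f$ is bounded below on $\mathbb B_R$. By Lemma~\ref{lem:reg}, almost every $v$ makes all the countably many pairs $(g^{R,m}_v,h^m)$ regular. Fix such a $v$.

Given a sequence as in the statement, choose $R$ with $\{x^k\}\subset\mathbb B_R$. The values $f_v(x^k)$ are bounded above, the vectors $w^k$ are bounded, and $f_v$ is bounded below on $\mathbb B_R$. After increasing $m$ to a large integer, the inequality in \eqref{minor} therefore holds for all $x\in\mathbb B_R$. It says that $f+h^m$ has an affine minorant on $\mathbb B_R$ that is exact at $x^k$ and has slope $w^k+v+mx^k$. Hence, for $k\ge1$,
\[
g_v^{R,m}(x^k)-h^m(x^k)=f_v(x^k),\qquad w^k\in\partial g^{R,m}_v(x^k)-\nabla h^m(x^k).
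\]
Thus $\Hc1$ and $\Hc5$ hold for a regular pair, and Theorem~\ref{th:lin} applies. Finally, \eqref{minor} with $x=\bar x$ and lower semicontinuity give $f_v(x^k)\to f_v(\bar x)$. Since $w^k\to0$, we obtain $0\in\partial f_v(\bar x)$.
\end{proof}

For instance, let $f=s+P$, where $\nabla s$ is $L$-Lipschitzian and $P$ is any proper l.s.c.\ function. Consider the proximal gradient method
\[
x^{k+1}\in{\rm argmin}_x\Big\{P(x)+\la\nabla s(x^k)-v,x\ra+\frac1{2\lambda_k}\|x-x^k\|^2\Big\},\qquad0<\inf_k\lambda_k\le\sup_k\lambda_k<1/L.
\]
Conditions $\Hc1$ and $\Hc2$ hold with $w^{k+1}=\nabla s(x^{k+1})-\nabla s(x^k)-(x^{k+1}-x^k)/\lambda_k$; see \cite{ABS}. Adding the minimality inequality for $x^{k+1}$ to the lower quadratic bound for $s$ at $x^{k+1}$ gives \eqref{minor} with $m=L+1/\inf_k\lambda_k$. Thus Theorem~\ref{th:prox} covers the proximal point method for any l.s.c.\ function and the gradient projection method on any closed set.

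\section{Kurdyka Condition under Linear Perturbations}\label{sec:tilt}

We now keep $z=0$ and allow both components to be nonsmooth. Write $\phi_v:=g_v-h$, and let $\gamma_v$ be the gap of $(g_v,h)$. Lemma~\ref{lem:reg} no longer applies, and its conclusion is in fact false by Section~\ref{sec:fail}. Instead we estimate the size of the set of nearly critical values, in the spirit of Yomdin's quantitative Sard theorem \cite{Yom}.

The next lemma adapts the cap covering argument of Ewald, Larman, and Rogers \cite{ELR}, which was applied to subdifferential graphs of DC functions in \cite{FPR,PZ}. We need a version that also controls function values. We use the Minkowski-Radon inclusion \cite{Sch}: a convex body $S\subset\R^n$ with centroid $c$ satisfies
\begin{equation}\label{centroid}
c-S\subset n(S-c).
\end{equation}

\begin{lemma}[\bf covering of nearly critical points and values]\label{lem:cover}
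Let $K:=128(n+1)$. For each $R>0$ there is $C_R$ with the following property. For every $\delta\in(0,1]$, there are finitely many points $x_i\in\dom g$ and compact sets $D_i\subset\R^n$ with $\sum_i\vol D_i\le C_R$ such that, whenever $x,v\in\mathbb B_R$ and $\gamma_v(x)<\delta$, some index $i$ satisfies
\[
v\in D_i,\qquad\|x-x_i\|^2\le K\delta,\qquad|\phi_v(x)-\phi_v(x_i)|\le K\delta.
\]
\end{lemma}
\begin{proof}
Put $G:=g+\frac12\|\cdot\|^2$ and $H:=h+\frac12\|\cdot\|^2$. Their conjugates are finite everywhere. Let $x,v\in\mathbb B_R$ and $\gamma_v(x)<\delta$, and choose $\xi_0,u_0$ with
\[
e_g(x,\xi_0)+e_h(x,u_0)+\|\xi_0-u_0-v\|^2<\delta.
\]
Set $u:=u_0+x$ and $\xi:=u+v$. We have $e_G(x,\xi_0+y)\le e_g(x,\xi_0)+\frac12\|x-y\|^2$ for all $y$, and similarly for $H$. Together with Lemma~\ref{lem:gap}(i), this gives
\begin{equation}\label{witness}
v=\xi-u,\qquad e_G(x,\xi)\le\delta,\qquad e_H(x,u)\le\delta,\qquad\xi,u\in\mathbb B_{L-1},
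\end{equation}
where $L$ depends only on $R$ and $h$.

Let $X$ be the set of $x\in\mathbb B_R$ with $\gamma_v(x)<\delta$ for some $v\in\mathbb B_R$. For $x\in X$, define the compact convex sets
\[
A_t(x):=\{\xi\in\mathbb B_L\mid e_G(x,\xi)\le t\},\qquad B_t(x):=\{u\in\mathbb B_L\mid e_H(x,u)\le t\},
\]
and put $S(x):=A_{2\delta}(x)+B_{2\delta}(x)\subset\mathbb B_{2L}$. The functions $e_G(x,\cdot)$, $x\in X$, have a common Lipschitz constant on $\mathbb B_L$. By \eqref{witness}, each $S(x)$ therefore contains a ball whose radius is positive and independent of $x$. Let $c(x)$ be the centroid of $S(x)$, and let
\[
S'(x):=\tfrac12\big(c(x)+S(x)\big)\subset S(x).
\]
Choose a maximal family of points $x_i\in X$ for which the sets $S'(x_i)$ are pairwise disjoint. This family is finite, and
\begin{equation}\label{volume}
\sum_i\vol S(x_i)\le2^n\vol\mathbb B_{2L}.
\end{equation}
With $\kappa:=16(n+1)$, define $D_i:=A_{\kappa\delta}(x_i)-B_{\kappa\delta}(x_i)$.

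We first bound the volumes. Pick $\xi_i\in A_\delta(x_i)$ and $u_i\in B_\delta(x_i)$. Convexity gives
\[
A_{\kappa\delta}(x_i)-\xi_i\subset\kappa\big(A_{2\delta}(x_i)-\xi_i\big),\qquad B_{\kappa\delta}(x_i)-u_i\subset\kappa\big(B_{2\delta}(x_i)-u_i\big).
\]
Using \eqref{centroid}, we obtain
\[
D_i-(\xi_i-u_i)\subset\kappa\big(S(x_i)-S(x_i)\big)\subset\kappa(n+1)\big(S(x_i)-c(x_i)\big).
\]
By \eqref{volume}, the sum $\sum_i\vol D_i$ is bounded independently of $\delta$.

Now take $x,v,\xi,u$ as in \eqref{witness}. By maximality, there are an index $i$ and a point $\bar w\in S'(x)\cap S(x_i)$. Consider the affine function
\[
\ell(w):=4\delta+(G+H)(x_i)-(G+H)(x)-\la w,x_i-x\ra.
\]
For all $\xi',u'\in\R^n$, it satisfies
\begin{equation}\label{ell}
\ell(\xi'+u')=4\delta+\big[e_G(x_i,\xi')+e_H(x_i,u')\big]-\big[e_G(x,\xi')+e_H(x,u')\big].
\end{equation}
Hence $\ell\ge0$ on $S(x)$, and $\ell(\bar w)\le8\delta$. Since $\bar w$ is the midpoint of $c(x)$ and a point of $S(x)$, we get $\ell(c(x))\le16\delta$. For $w\in S(x)$, the point $c(x)-(w-c(x))/n$ lies in $S(x)$ by \eqref{centroid}, so $\ell$ is nonnegative there. This means that
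\[
\ell(w)\le(n+1)\ell(c(x))\le\kappa\delta.
\]
Taking $w=\xi+u$ and using \eqref{ell}, we find $e_G(x_i,\xi)+e_H(x_i,u)\le\kappa\delta$. Thus $v=\xi-u\in D_i$.

The function $\phi_v$ differs from $e_G(\cdot,\xi)-e_H(\cdot,u)$ by a constant, so $|\phi_v(x)-\phi_v(x_i)|\le(\kappa+1)\delta\le K\delta$. Finally, $e_G(\cdot,\xi)$ is nonnegative, is strongly convex with modulus $1$, and is at most $\kappa\delta$ at both $x$ and $x_i$. Evaluating it at their midpoint gives $\|x-x_i\|^2\le8\kappa\delta=K\delta$.
\end{proof}

The standard convergence proofs \cite{ABS,BMMN} rely on the concavity of $\varphi$, which is not available here. In part (iii) below we replace them by a count of the steps of each size.

\begin{theorem}[\bf Kurdyka condition and finite length for almost all tilts]\label{th:kur}
For arbitrary $g$ and $h$ and for almost all $v$, the pair $(g_v,h)$ has the following properties.
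\begin{itemize}
\item[\bf(i)] Each bounded set contains finitely many critical points.
\item[\bf(ii)] At every critical point, $\phi_v$ satisfies the Kurdyka condition, even with $\sqrt{\gamma_v(x)}$ in place of $\dist(0,\partial\phi_v(x))$. One can choose $\varphi$ with $\varphi'\in L^p(0,\eta)$ for all $p\in[1,2)$. In particular, $\varphi(t)=O(t^r)$ for every $r<1/2$.
\item[\bf(iii)] Every bounded sequence in $\dom g$ satisfying $\Hc1$ and $\Hc5$ converges to a critical point, and
\[
\sum_k\|x^{k+1}-x^k\|^p<\infty\quad\text{for every }p>0.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix $R\in\mathbb N$. Apply Lemma~\ref{lem:cover} with $\delta=4^{-j}$, $j\ge0$, and let $N_j(v)$ be the number of indices $i$ with $v\in D_i$. Then $\int N_j(v)\,dv\le C_R$. By Fatou's lemma and monotone convergence, almost every $v$ satisfies
\begin{equation}\label{count}
\liminf_{j\to\infty}N_j(v)<\infty,\qquad\sum_j\frac{N_j(v)}{(j+1)^2}<\infty.
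\end{equation}
Fix $v$ for which this holds for all $R\in\mathbb N$, and consider any integer $R\ge\|v\|$.

Given finitely many distinct critical points in $\mathbb B_R$, Lemma~\ref{lem:cover} assigns distinct indices to them once $j$ is large. Their number is thus at most $\liminf_jN_j(v)$, which proves (i).

To prove (ii), define
\[
V_j:=\{\phi_v(x)\mid x\in\mathbb B_R,\ \gamma_v(x)<4^{-j}\},\qquad W_j:=\{t\in\R\mid\dist(t,V_j)\le4^{-j}\}.
\]
Lemma~\ref{lem:cover} and \eqref{count} bound the measure of $W_j$ by
\begin{equation}\label{values}
|W_j|\le2(K+1)4^{-j}N_j(v)=O\big((j+1)^24^{-j}\big).
\end{equation}
Consider the function
\[
\theta(t):=1+\sum_{j\ge0}2^{j+1}\max\{0,\,1-4^j\dist(t,V_j)\}.
\]
For $1\le p<2$, estimate \eqref{values} gives $\|\theta-1\|_{L^p}\le\sum_j2^{j+1}|W_j|^{1/p}<\infty$. Let $T$ be the finite set of values of $\phi_v$ at the critical points in $\mathbb B_R$. By compactness and Lemma~\ref{lem:gap}(ii), each $t\notin T$ has a neighborhood meeting only finitely many $W_j$. Hence $\theta$ is continuous outside $T$. Furthermore,
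\[
\theta(\phi_v(x))\sqrt{\gamma_v(x)}\ge1\quad\text{for all noncritical }x\in\mathbb B_R\cap\dom g.
\]
This is clear if $\gamma_v(x)\ge1$. Otherwise $4^{-j-1}\le\gamma_v(x)<4^{-j}$ for some $j\ge0$, and then $\theta(\phi_v(x))\ge2^{j+1}$. Given a critical point $\bar x$, take $R>\|\bar x\|$ and $\eta>0$ such that $(\phi_v(\bar x),\phi_v(\bar x)+\eta)$ does not meet $T$. Then
\[
\varphi(t):=\int_0^t\theta\big(\phi_v(\bar x)+s\big)\,ds
\]
has the required properties, its growth bound following from H\"older's inequality.

For (iii), take $R$ with $\{x^k\}\subset\mathbb B_R$. The numbers $\Delta_k:=\phi_v(x^k)-\phi_v(x^{k+1})$ are nonnegative and tend to zero. Suppose that $4^{-j-1}\le\beta\Delta_k<4^{-j}$. By $\Hc5$, the interval $[\phi_v(x^{k+1}),\phi_v(x^k)]$ has an endpoint in $V_j$, so it lies in $W_j$. These intervals have disjoint interiors. The number of such $k$ is therefore at most
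\[
\beta4^{j+1}|W_j|=O\big((j+1)^2\big).
\]
It follows that $\sum_k\Delta_k^{p/2}<\infty$ for every $p>0$, and $\Hc1$ gives the claimed summability. The case $p=1$ yields convergence, and the limit is critical by Lemma~\ref{lem:gap}(ii).
\end{proof}

\begin{remark}[\bf novelty under linear perturbations]
Assertion (i) is essentially contained in the geometric results of \cite{ELR,FPR,PZ}. The relation between the Kurdyka condition and integrability of inverse slopes is studied in \cite{BDLM}. To our knowledge, assertions (ii) and (iii) are new. The range $p<2$ in (ii) is sharp, since for $\phi(x)=x^2$ any admissible $\varphi$ satisfies $\varphi'(t)\ge1/(2\sqrt t)$ for small $t$.
\end{remark}

\section{Failure of PLK Conditions under Linear Perturbations}\label{sec:fail}

This section shows that Theorem~\ref{th:kur} cannot be improved to give a concave $\varphi$ or a rate of convergence. It also shows that $C^{1,1}$ cannot be weakened to $C^1$ in the tilt-only part of Theorem~\ref{th:pl}. The proof of the following lemma uses a digit construction of Besicovitch type, in the manner of Sawyer \cite{Saw}.

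\begin{lemma}[\bf geometric sequences avoiding a large zero set]\label{lem:orbit}
There are a $C^2$ function $B\colon\R\to[0,\infty)$ with $|B''|\le1/2$, a set $Z\subset[0,1)$ of measure at least $1/2$, and numbers $\varepsilon_k>0$ with the following property. For each $s\in Z$, there is $y\in[-2,2]$ such that the points $s_k:=s+2^{-k}y$ satisfy
\[
B(s)=B'(s)=0,\qquad B'(s_k)=0,\qquad B(s_k)\ge\varepsilon_k\quad\text{for all }k\ge0.
\]
\end{lemma}
\begin{proof}
Let $n_0:=0$ and $n_{m+1}:=n_m+m+7$. For $s\in[0,1)$, let $s^{[m]}\in[0,2^{-n_m})$ be the part of its binary expansion in positions $n_m+1,\dots,n_{m+1}$. Put $y:=-\sum_{m\ge0}2^ms^{[m]}$. Then $|y|\le2$ and
\[
s_k=\sum_{m\ge0}(1-2^{m-k})s^{[m]}.
\]
The terms with $m<k$ depend only on the first $n_k$ digits of $s$. The term with $m=k$ vanishes, and the remaining terms sum to a number in $[-4\cdot2^{-n_{k+1}},0]$. As $s$ varies, $s_k$ therefore stays in a finite union of closed intervals of total length at most $2^{-k-5}$.

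The set $\mathcal O(s):=\{s\}\cup\{s_l\mid l\ge0\}$ is compact. Each measurable mapping $s\mapsto s_l$ has at most countably many level sets of positive measure. Thus $\{s\mid t\in\mathcal O(s)\}$ is null for all but countably many $t$. Using such points $t$ as endpoints, choose a finite union $I_k$ of open intervals, of total length at most $2^{-k-3}$, that contains all possible values of $s_k$. For almost all $s$, the set $\mathcal O(s)$ has positive distance from the boundary of $I_k$. Choose $\eta_k>0$ such that this distance exceeds $\eta_k$ outside a set of $s$ of measure at most $2^{-k-3}$.

Remove from $[0,1)$ all these exceptional sets and all the sets $I_k$. The remainder $Z$ has measure at least $1/2$. Let $\chi_k\ge0$ be a mollification of the indicator of $I_k$ by a kernel supported in $[-\eta_k,\eta_k]$. For $s\in Z$, the function $\chi_k$ equals this indicator near each point of $\mathcal O(s)$. Hence $\chi_k(s)=0$, $\chi_k(s_k)=1$, and $\chi'_k=0$ on $\mathcal O(s)$. It remains to take $B:=\sum_k\varepsilon_k\chi_k$ with $\varepsilon_k>0$ so small that $\sum_k\varepsilon_k\|\chi_k\|_{C^2}\le1/2$.
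\end{proof}

\begin{theorem}[\bf failure of PLK and of convergence rates on a set of positive measure]\label{th:fail}
Let $\omega_k>0$ and $\omega_k\to0$. There are strongly convex $C^1$ functions $g,h\colon\R^2\to\R$ and a set $V\subset\R^2$ of positive measure such that, for every $v\in V$, the function $\phi_v$ has a unique global minimizer $\bar x$ and the following hold:
\begin{itemize}
\item[\bf(i)] The basic PLK condition fails for $\phi_v$ at $\bar x$.
\item[\bf(ii)] Some DCA sequence for $(g_v,h)$ converges to $\bar x$ with $\|x^k-\bar x\|\ge\omega_k$ for infinitely many $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $B$, $Z$, and $\varepsilon_k$ from Lemma~\ref{lem:orbit}, and put $r_1:=1$. Given $r_j$, choose first an integer $k_j\ge j$ and then $r_{j+1}>0$ so that
\[
\omega_{k_j}\le r_j/2,\qquad2^{-k_j}\le4^{-j}r_j,\qquad r_{j+1}\le\tfrac14\min\{r_j,\varepsilon_0,\dots,\varepsilon_{k_j}\}.
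\]
Then $\rho_j:=\sum_{i>j}r_i$ satisfies $\rho_j\le r_j/3$, and $\rho_j\le\varepsilon_k$ for $k\le k_j$.

Let $c$ be the distribution function of $\sum_jX_jr_j$, where the $X_j$ are independent and take the values $0$ and $1$ with probability $1/2$. This Cantor function is continuous and nondecreasing, with $c(0)=0$. For each $j$, it increases by $2^{-j}$ across each of $2^j$ {\em intervals of level $j$} and is locally constant elsewhere. These intervals have length $\rho_j$ and are separated by gaps of length at least $r_j/2$. Put $\Psi(t):=\int_0^tc(\tau)\,d\tau$ and
\[
g(s,t):=s^2+\tfrac12t^2+2\Psi(t),\qquad h(s,t):=\tfrac12s^2+\tfrac12t^2+\Psi\big(t-B(s)\big).
\]
Both functions are $C^1$, and $g$ is strongly convex. The function $\Psi$ is a supremum of affine functions with slopes in $[0,1]$, and $|B''|\le1/2$. Hence $h$ is strongly convex with modulus $1/2$.

Let $V$ consist of all $v=(v_1,v_2)$ such that $v_1\in Z$ and $v_2\in(0,1)$ is not a dyadic rational. Fix $v\in V$, and let $s_k$ be the sequence associated with $s=v_1$ in Lemma~\ref{lem:orbit}. There is exactly one $\bar t$ with $c(\bar t)=v_2$. Since $\Psi$ is nondecreasing and $B\ge0$, we have
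\begin{equation}\label{lower}
\phi_v(s,t)\ge\tfrac12s^2-v_1s+\Psi(t)-v_2t,
\end{equation}
with equality when $s=v_1$. Thus $\bar x:=(v_1,\bar t)$ is the unique global minimizer.

Let $j$ be so large that $l_j:=\lfloor2^jv_2\rfloor\ge1$. Denote by $[\tau_j-\rho_j,\tau_j]$ the interval of level $j$ immediately preceding the one that contains $\bar t$. Then
\begin{equation}\label{levels}
c=(l_j-1)2^{-j}\ \text{ on }[\tau_j-2\rho_j,\tau_j-\rho_j],\qquad c=l_j2^{-j}\ \text{ on }[\tau_j,\tau_j+r_j/2].
\end{equation}
Moreover, $0\le\tau_j\le\bar t-r_j/2$, and $\tau_j\to\bar t$ because $c(\tau_j)\to v_2$.

To verify (i), note that $B(v_1)=0$ and $B(s_{k_j})\ge\rho_j$. So there is $\hat s_j$ with $B(\hat s_j)=\rho_j$ and $|\hat s_j-v_1|\le2\cdot2^{-k_j}$. The partial derivative of $\phi_v$ with respect to $t$ at $(\hat s_j,t)$ equals
\[
2c(t)-c(t-\rho_j)-v_2.
\]
By \eqref{levels}, it is $(l_j-1)2^{-j}-v_2<0$ at $t=\tau_j-\rho_j$ and $(l_j+1)2^{-j}-v_2>0$ at $t=\tau_j$. It thus vanishes at an intermediate point $\hat t_j$. The points $\hat x_j:=(\hat s_j,\hat t_j)$ tend to $\bar x$. Since $B'(v_1)=0$ and $|B''|\le1/2$,
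\[
\|\nabla\phi_v(\hat x_j)\|\le|\hat s_j-v_1|+|B'(\hat s_j)|\le3\cdot4^{-j}r_j.
\]
For infinitely many $j$, the $(j+1)$st binary digit of $v_2$ equals $1$, so that $v_2-l_j2^{-j}\ge2^{-j-1}$. For these $j$, relations \eqref{lower} and \eqref{levels} give
\[
\psi_j:=\phi_v(\hat x_j)-\phi_v(\bar x)\ge\int_{\hat t_j}^{\bar t}\big(v_2-c(t)\big)\,dt\ge2^{-j-2}r_j,
\]
while $\psi_j\to0$ by continuity. Any concave $\varphi$ as in Definition~\ref{def:plk} satisfies $\varphi'(t)\le\varphi(t)/t$. Along these indices, therefore,
\[
\varphi'(\psi_j)\|\nabla\phi_v(\hat x_j)\|\le12\cdot2^{-j}\varphi(\psi_j)\to0,
\]
and \eqref{kl} fails.

To verify (ii), write the DCA iteration for $x^k=(s^k,t^k)$ as
\begin{align*}
2s^{k+1}&=s^k+v_1-c\big(t^k-B(s^k)\big)B'(s^k),\\
Q(t^{k+1})&=t^k+c\big(t^k-B(s^k)\big)+v_2,
\end{align*}
where $Q(t):=t+2c(t)$ is continuous and strictly increasing. Start at $x^0:=(s_0,0)$. Since $B'(s_k)=0$, induction gives $s^k=s_k\to v_1$. If $0\le t^k\le\bar t$, the right side of the second equation lies between $Q(0)$ and $Q(\bar t)$. Hence $0\le t^k\le\bar t$ for all $k$. Let $t_*:=\liminf_kt^k$. Taking lower limits and using $B(s_k)\to0$, we get $Q(t_*)=t_*+c(t_*)+v_2$. Thus $t_*=\bar t$, and $x^k\to\bar x$.

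Finally, fix a large $j$. If $k<k_j$ and $t^k\le\tau_j$, then $B(s_k)\ge\rho_j$ and \eqref{levels} imply
\[
Q(t^{k+1})\le\tau_j+(l_j-1)2^{-j}+(l_j+1)2^{-j}=Q(\tau_j).
\]
Since $t^0=0\le\tau_j$, induction yields $t^{k_j}\le\tau_j$. Consequently, $\|x^{k_j}-\bar x\|\ge r_j/2\ge\omega_{k_j}$, which completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For almost all canonical perturbations of a difference program, the PLK condition with exponent $1/2$ holds without differentiability or definability, and bounded descent sequences converge linearly. For proximal methods, linear convergence extends to almost all tilts of every l.s.c.\ function. When a general difference program is only tilted, the Kurdyka condition and finite length survive, whereas concavity of the desingularizing function and convergence rates can be lost.

These results concern almost all instances, and their constants depend on the perturbation. Example~\ref{ex} shows that an exceptional set is unavoidable. Three questions remain open. The first is to estimate the distribution of the constant in \eqref{pl} under random perturbations. The second is whether DCA converges linearly for almost all tilts when the starting point is chosen independently of the tilt, since the slow sequence in Theorem~\ref{th:fail} starts at a point depending on $v$. The third is to determine which moduli of continuity of $\nabla g$ guarantee the basic PLK condition for almost all tilts.

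\end{document}
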